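\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\J}{\mathcal J}
\newcommand{\Ic}{\mathcal I_c}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\tO}{\widetilde O}
\newcommand{\Alg}{\textsc{Outposts}}
\newcommand{\TV}{\textsc{TVSafeOpt}}

\title{The Lifetime of Safe Time-Varying Optimization\\ and the Price of Safety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
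When safety constraints drift, a safe optimizer can run out of decisions that it knows to be safe. The guarantees of \TV{} allow this to happen, and give near-optimality only once the drift stops. We determine how long safe operation can last, and what reward it permits, when the reward and constraints are Gaussian processes with a squared exponential spatio-temporal kernel. Let $\ell\to\infty$ be the number of evaluations per temporal lengthscale, and let the domain have volume $V=\ell^v$. From one safe decision, the best possible time to the first violation or termination is $\exp(\min\{V,\sqrt\ell\}^{1+o(1)})$. Over a shorter horizon $T=\exp(\ell^\alpha)$, the global constrained optimum can be tracked safely with vanishing average regret if $v+\alpha<1$. If $v+\alpha>1$, the smallest average regret of a safe policy is $(\sqrt v-\sqrt{1-\alpha}+o(1))\sqrt{2\log\ell}$. One algorithm attains these limits, and the converses hold for all policies. For a Mat\'ern-$\nu$ temporal kernel and a one-dimensional domain, the lifetime formula holds with $\ell^{2\nu/(4\nu+1)}$ in place of $\sqrt\ell$.
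\end{abstract}

\section{Introduction}

A learner chooses a decision $x_t\in\X$ in each round $t=1,2,\dots$, with the aim of following the solution of
\begin{equation}\label{eq:problem}
\max_{x\in\X} f(x,t)\quad\text{subject to}\quad c_i(x,t)\ge0,\quad i\in\Ic:=\{1,\dots,m\}.
\end{equation}
It sees the reward $f$ and the constraints $c_i$ only through noisy evaluations at its own decisions, all of which must be feasible. No decision stays safe forever.

Li et al.\ \cite{li} proposed \TV{} for this problem. It models the functions by Gaussian processes (GPs) with a spatio-temporal kernel, lets its safe set shrink, and terminates if that set becomes empty. Their work leaves three questions. First, the safety theorem does not exclude early termination, so how long can safe operation last? Second, is near-optimality possible while the problem keeps changing? They list this as open. Third, their compressor study shows that caution reduces both coverage of the safe region and reward. When is such a loss unavoidable? We answer these questions asymptotically for functions drawn from the GP prior used in their experiments.

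\subsection{Related Work}

\textbf{Safe Bayesian Optimization} \textsc{SafeOpt} \cite{sui} and its extension to several constraints \cite{berkenkamp} find the best decision reachable from a safe seed. \textsc{GoSafe} \cite{gosafe} reaches other safe regions by using backup policies. In these works the constraints are fixed, so a safety certificate never expires.

\textbf{Time-Varying Bayesian Optimization} Without constraints, regret bounds are known under GP priors \cite{bogunovic,mandl} and under variation budgets \cite{iwazaki,cai}. For the temporal kernels considered here, cumulative regret is linear at any fixed lengthscale \cite{bogunovic,bardou}. We therefore study average regret as the lengthscale grows. Constrained variants such as \cite{guo} bound the total violation, but may sample unsafe decisions.

\textbf{Time-Varying Safe Bayesian Optimization} Wachi et al.\ \cite{wachi} use a spatio-temporal GP for safe exploration and note that the agent may be left without a viable action. Holzapfel et al.\ \cite{holzapfel} restart from a backup policy after detecting a change. The closest work is \cite{li}, whose optimality theorem concerns a stationary problem and a reachable set defined with a margin that includes the total drift. To our knowledge, neither the optimal lifetime nor its trade-off with reward has been determined before.

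\textbf{Percolation and Extrapolation} Exponentially long survival on a finite set is classical for the supercritical contact process \cite{durrett}. Our path counting adapts that of Lipschitz percolation \cite{dirr}. Extrapolating noisy analytic data by low-degree polynomials is studied in \cite{demanet}. Changes of measure by localized bumps are standard in GP bandit lower bounds \cite{scarlett}, and stopped experiments are used for safe control in \cite{saligrama}.

\subsection{Methodology and Contributions}

\textbf{Methodology} Our algorithm, \Alg, monitors many small safe patches, whether or not their reward is good. A lost patch is replaced by extrapolating from a neighboring one. Heuristically, $K$ patches all disappear together with probability about $e^{-K}$. Each receives $\ell/K$ evaluations per lengthscale, and so is misjudged with probability about $e^{-\ell/K}$. The two risks balance at $K=\sqrt\ell$. The main difficulty is to show that no adaptive policy does better, even one that moves away as soon as it detects danger.

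\textbf{Contributions} a) We give an algorithm that, with high probability, neither violates a constraint nor terminates for a stretched exponential time, and prove that its exponent is optimal. b) We find the threshold for safely tracking the global optimum of \eqref{eq:problem}, and the exact leading term of the regret beyond it. c) We show that in one dimension the Lipschitz safe set update of \TV{} lasts only $O(\ell)$ rounds.

\subsubsection{Expected societal impact}
The results identify when a drifting system needs a faster sampling rate or an independent fallback, because no change of algorithm would suffice. They are not a safety certificate for a physical system.

\section{\Alg{} Algorithm}

\subsection{Assumptions}

We fix $d,m\ge1$, $v>0$, $\sigma>0$, $\mu\in\RR$ and $\nu\in(0,\infty]$, and let the integer $\ell$ tend to infinity. The domain is $\X=[0,R]^d$, with volume $V=R^d=\ell^v$. The kernel is
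\[
\kappa((x,s),(x',s'))=e^{-\|x-x'\|_2^2/2}\,k_\nu(s-s').
\]
Here $k_\infty(s)=e^{-s^2/2}$. For $\nu<\infty$, $k_\nu$ is the Mat\'ern correlation function, with spectral density proportional to $(1+\omega^2)^{-\nu-1/2}$. Expressions in $\nu$ are read as limits when $\nu=\infty$.

\begin{assumption}\label{ass:prior}
Let $g_0,\dots,g_m$ be independent centered GPs on $\RR^{d+1}$ with kernel $\kappa$. Then $f(x,t)=g_0(x,t/\ell)$ and $c_i(x,t)=\mu+g_i(x,t/\ell)$ for $i\in\Ic$. We also write $c_0:=f$.
\end{assumption}

The experiments of \cite{li} use $\nu=\infty$ and $\mu=0$, while $\nu=1/2$ is the Markov model of \cite{bogunovic}. The theory in \cite{li} instead assumes a bounded norm in the reproducing kernel Hilbert space $\mathcal H$ of $\kappa$. For these kernels every function in $\mathcal H$ tends to zero with time, so a fixed norm bound cannot describe change that persists indefinitely.

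\begin{assumption}\label{ass:noise}
In round $t$ the learner observes $y^i_t=c_i(x_t,t)+\varepsilon^i_t$ for $0\le i\le m$. The noises are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of the fields.
\end{assumption}

\begin{assumption}\label{ass:seed}
A decision $x_0\in\X$ is safe at time $0$. That is, with $\PP$ the law above, performance is measured under $\PP_0:=\PP(\,\cdot\mid c_i(x_0,0)>0\ \forall i\in\Ic)$.
\end{assumption}

A \emph{policy} chooses $x_t$, or stops, using past observations and independent randomness. It may know all model parameters and the horizon. Its \emph{lifetime} $\tau$ is the first round in which it stops or makes an infeasible decision.

We write the horizon as $T=\lceil\exp(\ell^\alpha)\rceil$ with $\alpha>0$. \Alg{} works inside a cube $\W\subseteq\X$ that contains $x_0$ and has volume $\ell^w$, where
\begin{equation}\label{eq:w}
\alpha<w\le v,\qquad w<1-\alpha-\frac{\alpha}{2\nu}.
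\end{equation}
By \eqref{eq:w}, we can fix $\nu'\in(0,\nu)$ and $\eta>0$ such that $\beta:=(\alpha+4\eta)/(2\nu')$ satisfies $w+\alpha+\beta+6\eta\le1$. Set
\begin{gather*}
r=\lceil(\log\log\ell)^2\rceil,\qquad n=\Big\lceil\frac{4\log\ell}{\log\log\ell}\Big\rceil,\qquad \epsilon=\ell^{-\eta},\\
Q=\lceil\nu'\rceil,\qquad D=\lceil\ell^{1-\beta}\rceil,\qquad N_0=\lceil\ell^{\alpha+4\eta}\rceil.
\end{gather*}
Throughout, $\ell$ is sufficiently large.

\subsection{Safety Updates}

Divide $\W$ into $M=\ell^{w-o(1)}$ equal closed cubes, called \emph{cells}, with side in $[r,2r]$. Number them so that consecutive cells share a face. Divide each cell into $r^{2d}$ equal cubes, called \emph{patches}, with side in $[1/r,2/r]$. The \emph{nodes} of a patch form the equally spaced grid of $n^d$ points that includes its corners. Let $\mathcal G$ consist of all nodes and a $1/\ell$-net of each cell, with size polynomial in $\ell$.

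Time is divided into \emph{epochs} $0,1,\dots$, each made of $Q$ \emph{passes} of $D$ rounds. Every cell owns $N_0n^d$ rounds of each pass, at the same positions in all passes. There is room for this because
\begin{equation}\label{eq:budget}
MN_0n^d\le\ell^{w+\alpha+4\eta+o(1)}\le\ell^{-\eta}D .
\end{equation}
During an epoch a cell may hold one \emph{outpost}, which is one of its patches. It then uses its rounds to evaluate every node of that patch $N_0$ times per pass, in a fixed order.

For a node $z$ and a repetition $a\le N_0$, this gives $Q$ observations of $c_i(z,\cdot)$ spaced $D$ rounds apart. Let $P^i_{z,a}$ be the polynomial in time of degree less than $Q$ through them. Let $\lambda_z$ be the tensor Lagrange basis of the nodes. An outpost in cell $j$ issues the forecasts
\begin{equation}\label{eq:forecast}
\hat c_i(x,t)=\sum_z\lambda_z(x)\,\frac1{N_0}\sum_{a=1}^{N_0}P^i_{z,a}(t),\qquad 0\le i\le m,
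\end{equation}
for all rounds $t$ of the next epoch and all $x\in\mathcal G$ in cells $j'$ with $|j'-j|\le1$. These points are then \emph{covered}. If several outposts cover a point, we use the one with the smallest $j$. The safe set is
\begin{equation}\label{eq:safe}
S_t=\{x\in\mathcal G:\ x\text{ is covered and }\hat c_i(x,t)\ge\epsilon\ \ \forall i\in\Ic\}.
\end{equation}

\subsection{Safe Exploration and Exploitation}

A cell receives an outpost whenever one of its patches is certified for the whole epoch. All rounds not used by outposts are spent on the best forecast reward. By \eqref{eq:budget}, monitoring takes a vanishing fraction of the time. Algorithm~\ref{alg} needs a number of operations per round that is polynomial in $\ell$ and does not grow with $t$.

\begin{algorithm}[ht]
\caption{\Alg}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} seed $x_0$, lengthscale $\ell$, exponents $\alpha,w$ satisfying \eqref{eq:w}
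\STATE In epoch $0$, hold one outpost on a patch containing $x_0$, and play $x_0$ in all other rounds
\FOR{each later epoch}
\STATE Compute \eqref{eq:forecast} and \eqref{eq:safe} for every round $t$ of the epoch
\STATE In each cell, place an outpost on the first patch, if any, whose nodes lie in all these sets $S_t$
\STATE Stop if there is no outpost
\STATE In rounds owned by a cell with an outpost, evaluate the scheduled node
\STATE In every other round, play $x_t\in\arg\max_{x\in S_t}\hat c_0(x,t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Safety Guarantee}

Define
\[
\alpha_-:=\min\Big\{v,\frac{2\nu}{4\nu+1}\Big\},\qquad
\alpha_+:=\begin{cases}\alpha_-&\text{if }d=1,\\ \min\{v,1/2\}&\text{if }d\ge2.\end{cases}
\]
An exponent $w$ satisfying \eqref{eq:w} exists exactly when $\alpha<\alpha_-$.

\begin{theorem}\label{thm:safety}
Let Assumptions \ref{ass:prior}--\ref{ass:seed} hold.
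\begin{enumerate}
\item[(i)] If $0<\alpha<\alpha_-$, then \Alg{} satisfies $\PP_0(\tau>T)\to1$.
\item[(ii)] There is a constant $C$ such that, for all large $\ell$, every policy satisfies
\[
\PP_0\big(\tau>\exp(\ell^{\alpha_+}\log^C\ell)\big)\le C/\ell .
\]
\end{enumerate}
The exponents agree if $\nu=\infty$ or $d=1$.
\end{theorem}

The exponents do not depend on $\mu$ or $m$, so part (i) holds even when the feasible set consists of rare islands. By Lemma~\ref{lem:boxes}, the feasible set is empty in a given round with probability at most $e^{-\gamma V}$, for a constant $\gamma>0$. For $v>1/2$, feasible decisions therefore continue to exist long after every policy has failed.

Part (i) compares the outposts with oriented percolation. For part (ii), we first show that a long-lived policy must sample near many of its recent samples, which limits the area it can visit. We then lower a constraint everywhere, and find a small set that contains the policy's response with probability that is not too small. Lowering the constraint only on that set produces almost the same observations, and is much more likely under the prior. Appendix~\ref{app:safety} gives the proof.

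\subsection{Near-Optimality Guarantee}

For a cube $\W\subseteq\X$, let $f_t^*(\W)$ be the maximum of $f(\cdot,t)$ over all feasible points of $\W$. A maximum over the empty set is taken to be $\min_{\X}f(\cdot,t)$. Define
\[
F=\frac1T\sum_{t=1}^Tf(x_t,t),\qquad F^*(\W)=\frac1T\sum_{t=1}^Tf_t^*(\W).
\]
The \emph{average regret} is $F^*(\X)-F$. Its benchmark is the global solution of \eqref{eq:problem} in every round, with no reachability condition or safety margin.

\begin{theorem}\label{thm:opt}
Let Assumptions \ref{ass:prior}--\ref{ass:seed} hold, and fix $\alpha\in(0,1)$ and $\delta>0$.
\begin{enumerate}
\item[(i)] If $\W$ has volume $\ell^w$ with $0<w\le v$, then $F^*(\W)/\sqrt{2\log\ell}\to\sqrt w$ in $\PP_0$-probability.
\item[(ii)] Under \eqref{eq:w}, \Alg{} satisfies $\PP_0(\tau>T,\ F\ge F^*(\W)-\delta)\to1$.
\item[(iii)] Uniformly over all policies, $\PP_0\big(\tau>T,\ F\ge(\sqrt{1-\alpha}+\delta)\sqrt{2\log\ell}\big)\to0$.
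\end{enumerate}
\end{theorem}

Part (iii) holds because a policy that survives $T$ rounds can typically inspect a volume of only about $\ell/\log T$ before the reward is renewed. The proof is in Appendix~\ref{app:opt}.

\section{Examples}

\subsection{Squared Exponential Kernel}

For the kernel of \cite{li}, the two theorems settle every pair $(v,\alpha)$ off the boundaries between the following regimes.

\begin{corollary}\label{cor:phases}
Let $\nu=\infty$, with any $d,m,\mu$ and $\sigma$.
\begin{enumerate}
\item[(a)] If $\alpha>\min\{v,1/2\}$, every policy has $\PP_0(\tau>T)\to0$.
\item[(b)] If $\alpha<\min\{v,1-v\}$, \Alg{} has $\PP_0(\tau>T)\to1$, and its average regret tends to zero in probability.
\item[(c)] If $1-v<\alpha<1/2$, put $\varrho=\sqrt v-\sqrt{1-\alpha}$ and fix $\delta>0$. With probability tending to one, \Alg{} has $\tau>T$ and average regret at most $(\varrho+\delta)\sqrt{2\log\ell}$. For every policy, the probability of having $\tau>T$ and average regret at most $(\varrho-\delta)\sqrt{2\log\ell}$ tends to zero.
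\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:safety}(ii). For (b), use Theorem~\ref{thm:opt}(ii) with $w=v$. For (c), use all three parts of Theorem~\ref{thm:opt}, with $w\in(\alpha,1-\alpha)$ close to $1-\alpha$.
\end{proof}

Thus, at the level of powers of $\ell$, safety is possible when $\log T\ll\min\{V,\sqrt\ell\}$. It is compatible with global optimality when also $V\log T\ll\ell$.

\subsection{Lipschitz Safe Set Updates}

Let $d=m=1$, $\mu=0$ and $\nu=\infty$. Starting from $S_0=\{x_0\}$, \TV{} uses the update
\begin{equation}\label{eq:lip}
S_t=\bigcup_{x\in S_{t-1}}\{x'\in\X:\ l_t(x)-L_{\mathbf x}|x-x'|-L(t)\ge0\},\qquad L(t)\ge0.
\end{equation}
Call a round \emph{valid} if $l_t\le c_1(\cdot,t)$ and $c_1(\cdot,t)$ is $L_{\mathbf x}$-Lipschitz on $\X$.

\begin{proposition}\label{prop:lip}
For every $\delta>0$ there is an integer $A$, independent of $v$, with the following property. For all large $\ell$ and any sampling rule, the $\PP_0$-probability that the first $A\ell$ rounds are valid and \eqref{eq:lip} gives $S_{A\ell}\ne\varnothing$ is at most $\delta$.
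\end{proposition}

\begin{proof}
In a valid round, each point of $S_t$ is joined to a point of $S_{t-1}$ by a segment on which $c_1(\cdot,t)\ge0$. Translate $x_0$ to $0$. On the stated event, a compact connected subset of $[-A,A]^2$ joins the origin to the boundary of this square and stays within $1/\ell$ of $\{g_1\ge0\}$. The events that such a set exists decrease with $\ell$. On their intersection, a Hausdorff limit gives such a set inside $\{g_1\ge0\}$.

For the centered planar field with covariance $e^{-\|z-z'\|_2^2/2}$, all components of $\{g_1\ge0\}$ are almost surely bounded (Alexander \cite{alexander}; see \cite[Theorems 1.1 and 1.3]{rivera}). The limiting probability therefore tends to zero as $A\to\infty$. Finally, $\PP_0\le2\PP$.
\end{proof}

On the same problem, \Alg{} lasts $\exp(\ell^{\min\{v,1/2\}-o(1)})$ rounds. The proposition does not apply to the Lipschitz-free variant in the appendix of \cite{li}.

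\section{Limitations and Conclusion}

\textbf{Limitations} The prior is assumed correct. The results are asymptotic, their lower-order terms decay slowly, and we report no experiments. The algorithm relies on spatial analyticity to extrapolate across unsafe regions. For finite $\nu$, our lifetime bounds need not match when $d\ge2$. Our reward bounds for finite $\nu$ do not match when $v>1-\alpha-\alpha/(2\nu)$.

\textbf{Conclusions} Under persistent drift, safe optimization has a finite lifetime, governed by the number of safe alternatives that can be monitored reliably. For the squared exponential kernel we have found the exponent of this lifetime, the threshold for tracking the global optimum, and the reward lost beyond that threshold.

\begin{thebibliography}{99}\small
\bibitem{li} J. Li, M. Zagorowska, G. De Pasquale, A. Rupenyan, J. Lygeros. Safe time-varying optimization based on Gaussian processes with spatio-temporal kernel. arXiv:2409.18000, 2024.
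\bibitem{sui} Y. Sui, A. Gotovos, J. Burdick, A. Krause. Safe exploration for optimization with Gaussian processes. \emph{ICML}, 2015.
\bibitem{berkenkamp} F. Berkenkamp, A. Krause, A. P. Schoellig. Bayesian optimization with safety constraints: safe and automatic parameter tuning in robotics. \emph{Machine Learning}, 2021.
\bibitem{gosafe} D. Baumann, A. Marco, M. Turchetta, S. Trimpe. GoSafe: Globally optimal safe robot learning. \emph{ICRA}, 2021.
\bibitem{bogunovic} I. Bogunovic, J. Scarlett, V. Cevher. Time-varying Gaussian process bandit optimization. \emph{AISTATS}, 2016.
\bibitem{mandl} M. Mandl, H. Kekkonen. Sharper regret bounds for time-varying Gaussian process bandits with constant exploration. arXiv:2608.18863, 2026.
\bibitem{iwazaki} S. Iwazaki, S. Takeno. Near-optimal algorithm for non-stationary kernelized bandits. arXiv:2410.16052, 2024.
\bibitem{cai} X. Cai, J. Scarlett. Lower bounds for time-varying kernelized bandits. arXiv:2410.16692, 2024.
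\bibitem{bardou} A. Bardou, P. Thiran. Asymptotic performance of time-varying Bayesian optimization. arXiv:2505.13012, 2025.
\bibitem{guo} H. Guo, Q. Zhu, X. Liu. Rectified pessimistic-optimistic learning for stochastic continuum-armed bandit with constraints. arXiv:2211.14720, 2022.
\bibitem{wachi} A. Wachi, H. Kajino, A. Munawar. Safe exploration in Markov decision processes with time-variant safety using spatio-temporal Gaussian process. arXiv:1809.04232, 2018.
\bibitem{holzapfel} A. Holzapfel, P. Brunzema, S. Trimpe. Event-triggered safe Bayesian optimization on quadcopters. \emph{L4DC}, 2024.
\bibitem{durrett} R. Durrett, R. H. Schonmann. The contact process on a finite set. II. \emph{Annals of Probability} 16, 1988.
\bibitem{dirr} N. Dirr, P. W. Dondl, G. R. Grimmett, A. E. Holroyd, M. Scheutzow. Lipschitz percolation. \emph{Electronic Communications in Probability} 15, 2010.
\bibitem{demanet} L. Demanet, A. Townsend. Stable extrapolation of analytic functions. \emph{Foundations of Computational Mathematics} 19, 2019.
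\bibitem{scarlett} J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. \emph{COLT}, 2017.
\bibitem{saligrama} V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.
\bibitem{alexander} K. S. Alexander. Boundedness of level lines for two-dimensional random fields. \emph{Annals of Probability} 24, 1996.
\bibitem{rivera} A. Rivera, H. Vanneuville. The critical threshold for Bargmann--Fock percolation. arXiv:1711.05012, 2017.
\bibitem{bogachev} V. I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.
\end{thebibliography}

\appendix

\section{Gaussian Estimates}

We write $|x|$ for the maximum norm and $\|\psi\|$ for the norm in $\mathcal H$, and set $\Lambda=\lceil\log^2\ell\rceil$. The positive constants $C$ and $\gamma$ may change between lines, and $\tO$ hides powers of $\log\ell$. A quantity is \emph{negligible} if it is $O(\ell^{-k})$ for every $k$. All bounds are uniform in the round and the policy. Since $\PP_0\le C\PP$, we work under $\PP$ unless stated otherwise. The kernel $\kappa$ is positive and decays at least exponentially.

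We use two standard facts \cite{bogachev}.
\begin{itemize}
\item \emph{Concentration.} Suppose a measurable functional $\Xi$ of the fields changes by at most $K(\sum_i\|\psi_i\|^2)^{1/2}$ when each $g_i$ is shifted by $\psi_i\in\mathcal H$. Then each of $\pm(\Xi-\EE\Xi)$ exceeds $a>0$ with probability at most $e^{-a^2/(2K^2)}$.
\item \emph{Cameron--Martin.} For $\psi\in\mathcal H$, the law of $g_i-\psi$ has a positive density with second moment $e^{\|\psi\|^2}$ with respect to the law of $g_i$. The total variation distance between the two laws is at most $\|\psi\|$.
\end{itemize}
The fields and their spatial derivatives have H\"older covariances, so we take them continuous. For an interval $I$ of length at most $\ell$, let
\[
Y=|\mu|+\max_i\sup_{\X\times I}\big(|g_i|+\|\nabla_xg_i\|_1\big).
\]
Concentration on unit boxes and a union bound over polynomially many boxes give
\begin{equation}\label{eq:env}
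\EE Y^2=O(\log\ell),\qquad \PP(Y>\Lambda)\text{ is negligible}.
\end{equation}

\begin{lemma}\label{lem:boxes}
Let $A\subset\RR^{d+1}$ be finite, with pairwise distances at least $1/2$. With probability at least $1-e^{-\gamma|A|}$, at least $\gamma|A|$ of the boxes $z+[0,1]^{d+1}$, $z\in A$, satisfy $\mu+g_i\ge1$ throughout, for all $i\in\Ic$.
\end{lemma}

\begin{proof}
Let $\chi(y)=\min\{1,(y-1)_+\}$ and
\[
\Xi=\sum_{z\in A}\chi\Big(\min_{i\in\Ic}\ \min_{z+[0,1]^{d+1}}(\mu+g_i)\Big).
\]
Then $\Xi$ is at most the number of such boxes, and $\EE\Xi=p_0|A|$ by stationarity. We have $p_0>0$ by Cameron--Martin, since adding a large multiple of $\kappa(\cdot,z)$ raises a field on the whole box.

Choose any point $z^*$ in each box. The Gram matrix of these points has bounded row sums, so $\sum_z\psi(z^*)^2\le C\|\psi\|^2$ for $\psi\in\mathcal H$. By Cauchy--Schwarz, concentration applies to $\Xi$ with $K=C\sqrt{|A|}$. Take $a=p_0|A|/2$.
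\end{proof}

\section{Proof of Safety Guarantee}\label{app:safety}

\subsection{Bounding the Uncertainty}

Draw the noise of all rounds in advance. For every epoch and patch, define the forecasts \eqref{eq:forecast} that this patch would issue if it were the outpost of its cell. Each is a fixed affine function of the fields and noises. The forecasts actually used are among them, so a union bound handles adaptivity.

\begin{lemma}\label{lem:acc}
Let $\mathcal A$ be the event that all these forecasts for rounds $t\le2T$ have error at most $\epsilon$. Then $\PP(\mathcal A)\to1$.
\end{lemma}

\begin{proof}
Interpolation reproduces constants, so each error is a centered Gaussian variable. We bound its standard deviation.

\emph{Time.} The target round lies within $2QD$ of $Q$ interpolation times spaced by $D$. The Lagrange weights are therefore bounded, and the error on $t\mapsto e^{\mathrm i\omega t/\ell}$ is at most
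\[
C\min\{1,|\omega D/\ell|^Q\}\le C|\omega D/\ell|^{\nu'}.
\]
The spectral measure of $k_\nu$ has a finite moment of order $2\nu'$. Hence $N_0^{-1}\sum_aP^i_{z,a}(t)-c_i(z,t)$ has standard deviation at most
\[
C\big((D/\ell)^{\nu'}+N_0^{-1/2}\big)\le C\ell^{-\alpha/2-2\eta}.
\]

\emph{Space.} In each coordinate the nodes have spacing $\rho/(n-1)$ with $\rho\ge1/r$, and lie within $4r$ of the target. The absolute values of the one-dimensional Lagrange weights sum to at most
\[
\sum_{a=0}^{n-1}\frac{(4r(n-1)/\rho)^{n-1}}{a!\,(n-1-a)!}\le(8er^2)^n=:\Gamma .
\]
Since $n\log r=o(\log\ell)$, we have $\sum_z|\lambda_z(x)|\le\Gamma^d=\ell^{o(1)}$.

The one-dimensional interpolation error on $e^{\mathrm i\omega x}$ is at most $(4r|\omega|)^n/n!$. The spatial spectral measure is standard Gaussian, for which $\EE\omega^{2n}\le2^nn!$. Telescoping over the coordinates, $\sum_z\lambda_z(x)c_i(z,t)-c_i(x,t)$ has standard deviation at most
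\[
d\,\Gamma^{d-1}(4\sqrt2\,r)^n/\sqrt{n!}=\ell^{-2+o(1)}.
\]

Together these give standard deviation at most $\ell^{-\alpha/2-2\eta+o(1)}$. An error exceeds $\epsilon$ in absolute value with probability at most $2\exp(-\ell^{\alpha+2\eta-o(1)})$. There are at most $T\ell^C$ forecasts, which proves the claim.
\end{proof}

\subsection{Bounding the Shrinkage of the Safe Set}

Call epoch $0$ \emph{period} $0$. Group the later epochs into periods $1,2,\dots$ of $\lfloor\ell/(QD)\rfloor$ epochs each. These periods last between $\ell/2$ and $\ell$ rounds. Fix $r$ unit cubes with disjoint interiors in each cell.

For $k\ge1$, the site $(j,k)$ is \emph{good} if, on one of the cubes of cell $j$, all constraints are at least $1$ throughout period $k$. Otherwise it is \emph{bad}. This depends only on the constraint fields. By Lemma~\ref{lem:boxes},
\begin{equation}\label{eq:bad}
\PP(\text{all sites of }A\text{ are bad})\le p^{|A|},\qquad p=e^{-\gamma r}.
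\end{equation}
Let $j_0$ be the cell of the first outpost. Call $(j,k)$ \emph{reached} if there are cells $\pi(0)=j_0,\pi(1),\dots,\pi(k)=j$ such that $|\pi(k')-\pi(k'-1)|\le1$ and $(\pi(k'),k')$ is good for $1\le k'\le k$.

Every unit cube in a cell contains a patch, and $1\ge2\epsilon$. Induction over the epochs therefore gives the following, for periods $k\ge1$ that end by round $2T$:
\begin{equation}\label{eq:reach}
\begin{gathered}
\text{on $\mathcal A$, if $(j,k)$ is reached, then throughout period $k$}\\
\text{cell $j$ is covered and holds an outpost.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:perc}
If $2M\le k\le T$, then $\PP((j,k)\text{ is not reached})\le e^{-\gamma r}$ for every cell $j$.
\end{lemma}

\begin{proof}
Work on $\ZZ\times\{0,\dots,k\}$, whose coordinates we call column and row. Only sites in $\{1,\dots,M\}\times\{1,\dots,k\}$ can be bad. A \emph{chain} may step from $(j',k')$ to $(j'+1,k')$ if $(j',k')$ is bad. It may always step diagonally to $(j'-1,k'\pm1)$ within the strip.

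The \emph{sources} are $(j_0,0)$, $(j,k)$ and all sites of column $1$. The \emph{targets} are the sites $(j',0)$ with $j'>j_0$, the sites $(j',k)$ with $j'>j$, and all sites of column $M+1$.

Suppose no chain joins a source to a target. Let $\pi(k')$ be the largest column attained in row $k'$ by chains from the sources. Then $1\le\pi\le M$, $\pi(0)=j_0$ and $\pi(k)=j$. By maximality, $(\pi(k'),k')$ is not bad. The diagonal steps give $\pi(k'\pm1)\ge\pi(k')-1$. So $(j,k)$ is reached.

Otherwise there is a self-avoiding chain from a source to a target. Say it has $a$ horizontal steps, $b$ diagonal steps and length $s=a+b\ge1$. Its column gain $a-b$ is positive, except possibly if it runs from $(j_0,0)$ to row $k$ or from $(j,k)$ to row $0$. In those cases $b\ge k\ge2M$ and $a\ge b-M\ge b/2$. So $a\ge s/3$ always, and the chain uses at least $s/3$ distinct bad sites.

There are $3^s$ step sequences and at most $k+3$ sources. If $s<M$, a source in column $1$ must be within $s$ rows of row $0$ or row $k$, which leaves at most $2s+4$ sources. By \eqref{eq:bad}, the probability is at most
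\[
\sum_{s\ge1}(2s+4)(3p^{1/3})^s+(T+3)\sum_{s\ge M}(3p^{1/3})^s .
\]
Since $w>\alpha$, we have $\log T=o(M)$. The sum is thus at most $e^{-\gamma r}$ after decreasing $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safety}(i)]
The diameter of the first outpost and the rescaled duration $QD/\ell$ of epoch $0$ both tend to zero. By continuity and stationarity, epoch $0$ is safe with $\PP_0$-probability tending to one. On $\mathcal A$, every later decision up to round $T$ lies in $S_t$ and is feasible. Apply Lemma~\ref{lem:perc} to the period containing $T$. By \eqref{eq:reach}, with probability tending to one the algorithm has not stopped by then.
\end{proof}

\subsection{Bounding the Lifetime of Any Policy}

Fix a policy. We may assume that it never stops, since continuing arbitrarily cannot reduce $\tau$.

Write $g=(g_0,\dots,g_m)$ and $\mathbf x=(x_1,x_2,\dots)$. We regard events as sets of pairs $(g,\mathbf x)$, and $\tau$ as a function of the pair. For a bounded continuous $\psi$ on $\RR^{d+1}$, put $\psi_u=\psi(x_u,u/\ell)$, and let $g-\psi$ denote $g$ with $g_1$ replaced by $g_1-\psi$. Let $\PP^\psi$ be the law of $(g,\mathbf x)$ when $g$ has its prior law but the policy is shown $y_u^1-\psi_u$ instead of $y_u^1$. Thus the zero shift gives $\PP$.

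\begin{lemma}\label{lem:transfer}
\begin{enumerate}
\item[(a)] Suppose $E$ depends only on $g$ and $x_1,\dots,x_t$, and $\sum_{u<t}(\psi_u-\psi'_u)^2\le\sigma^2A$ on $E$. Then $\PP^{\psi'}(E)^2\le e^A\,\PP^\psi(E)$.
\item[(b)] Suppose $\psi\in\mathcal H$, and $(g,\mathbf x)\in E$ implies $(g-\psi,\mathbf x)\in E'$. Then $\PP^\psi(E)^2\le e^{\|\psi\|^2}\PP(E')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on $g$ and on the policy's randomness. Put $a_u=(\psi_u-\psi'_u)/\sigma$, which is known before the observation of round $u$. The likelihood ratio of the first $t-1$ observations is $Z=\exp\sum_{u<t}(a_u\xi_u-a_u^2/2)$, where the $\xi_u$ are i.i.d.\ standard normal under the shift $\psi$. The variable $Z^2\exp(-\sum_{u<t}a_u^2)$ has mean one. So $\EE^\psi[Z^21_E]\le e^A$, and Cauchy--Schwarz gives the claim.

(b) Under $\PP^\psi$, the pair $(g-\psi,\mathbf x)$ is a run of the policy on the fields $g-\psi$. Its density with respect to $\PP$ is the Cameron--Martin density. Apply Cauchy--Schwarz again.
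\end{proof}

We now construct the shifts. If $\nu=\infty$, let $\phi(s)=3(1+s)e^{-s^2/2}$. If $\nu<\infty$, let $\phi\ge0$ be smooth, supported in $[-1,1]$, and at least $1$ on $[-\frac12,\frac12]$. In both cases
\[
\phi\ge1\ \text{on }[-\tfrac12,\tfrac12],\qquad \phi\le0\ \text{on }(-\infty,-1].
\]
The second property ensures that subtracting a shift creates no violation in the distant past. Let $\J$ be the set of points of $\ZZ^d$ within $1/2$ of $\X$, so that $|\J|=O(V)$. For $j\in\J$ and $0<\Delta\le1$, define
\[
b_{j,s_0,\Delta}(x,s)=e^{d/8}\,e^{-\|x-j\|_2^2/2}\,\phi\big((s-s_0)/\Delta\big).
\]
This is at least $1$ when $|x-j|\le1/2$ and $|s-s_0|\le\Delta/2$.

Fix $N\in[1,\ell]$ and put $\Delta=N^{-1/(2\nu)}$, so that $\Delta=1$ if $\nu=\infty$. The Fourier formula for the norm gives
\begin{equation}\label{eq:norm}
\|b_{j,s_0,\Delta}\|^2=C\int\frac{\Delta^2|\hat\phi(\Delta\omega)|^2}{\hat k_\nu(\omega)}\,d\omega\le CN,\qquad
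|\langle b_{j,s,1},b_{j',s',1}\rangle|\le Ce^{-\|j-j'\|_2^2/2}.
\end{equation}
Indeed, the integral is $O(\Delta^{-2\nu})$ for finite $\nu$, and $|\hat\phi|^2=9(1+\omega^2)\hat k_\infty^2$ for $\nu=\infty$. The second bound follows from the product form of $\kappa$.

Call decision $t$ \emph{supported} if at least $N$ rounds $u\in[t-\Lambda\Delta\ell,t)$ satisfy $|x_u-x_t|\le\Lambda$.

\begin{lemma}\label{lem:cover}
Any $a$ consecutive supported decisions can be covered by at most $(a+\Lambda\Delta\ell)/N$ balls of radius $2\Lambda$.
\end{lemma}

\begin{proof}
Take a maximal subset with pairwise distances greater than $2\Lambda$. The balls of radius $\Lambda$ around its points are disjoint. Each contains at least $N$ decisions from one common set of at most $a+\Lambda\Delta\ell$ rounds.
\end{proof}

\begin{lemma}\label{lem:rare}
Let $q_t=\PP(\tau>t,\ \text{decision $t$ is unsupported},\ c_1(x_t,t)\le\Lambda^2)$. Then $\sum_{t\ge1}q_t^4\le e^{\tO(N)}$.
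\end{lemma}

\begin{proof}
Choose $j\in\J$ such that the intersection $E$ of this event with $\{|x_t-j|\le1/2\}$ has probability at least $q_t/|\J|$. Let $\psi=2\Lambda^2b_{j,t/\ell,\Delta}$. By \eqref{eq:norm}, $\|\psi\|^2=\tO(N)$.

On $E$ we also have $\sum_{u<t}\psi_u^2=\tO(N)$. Fewer than $N$ rounds are close to $(x_t,t)$ in the sense of the definition of support. The others contribute a negligible total, by the decay of $\psi$ in space and time.

Subtracting $\psi$ keeps the decisions up to round $t-\ell$ feasible and makes decision $t$ infeasible. The two parts of Lemma~\ref{lem:transfer}, with $\psi'=0$, give
\[
(q_t/|\J|)^4\le e^{\tO(N)}\,\PP(t-\ell<\tau\le t).
\]
The probabilities on the right sum over $t$ to at most $\ell$.
\end{proof}

A \emph{trap} is a sequence $\J_0,\dots,\J_H\subseteq\J$ with $\J_H=\J$ and $H=O(\log\ell)$. We require $H=0$ if $\nu=\infty$. Given a starting round $t_0\ge0$, put $s_h=t_0/\ell+\Lambda+h$ and $t_1=\ell s_H$. \emph{Stage} $h$ consists of the rounds $t$ with $t/\ell\in[s_h-\frac12,s_h+\frac12)$.

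A decision \emph{hits} the trap if it is made in some stage $h$ and lies within $1/2$ of $\J_h$. Let $\theta$ be the first round after $t_0$ whose decision hits the trap or is unsupported. Since $\J_H=\J$, we have $\theta\le t_1$.

Decision $u$ \emph{touches} a pair $(j,h)$ with $j\in\J_h$ if $|x_u-j|\le\Lambda$ and $\phi(u/\ell-s_h)\ne0$. The trap has \emph{cost} $K\ge1$ if, for every $t_0$ and every decision sequence, the decisions in $(t_0,\theta]$ touch at most $K$ pairs.

\begin{lemma}\label{lem:trap}
If a trap of cost $K$ exists and $\PP(\tau>T')\ge1/\ell$, then $T'\le e^{\tO(K+N)}$.
\end{lemma}

\begin{proof}
Fix $t_0\le T'$. For a set $B$ of pairs, let $\Psi^B=2\Lambda\sum_{(j,h)\in B}b_{j,s_h,1}$, and let $\Psi$ be the sum over all pairs. Every such sum is at least $-C\Lambda$ everywhere and is nonpositive up to round $t_0$. The sum of its squares along any decisions up to round $t_0$ is negligible.

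\emph{Step 1: lower the constraint on the whole trap.} Let $E_0$ be the event that $\tau>t_0$ and $c_1\le\Lambda$ on $\X\times(t_0,t_1]$. By \eqref{eq:env}, $\PP(E_0)\ge1/(2\ell)$. Lemma~\ref{lem:transfer}(a) gives $\PP^\Psi(E_0)\ge1/(4e\ell^2)$.

\emph{Step 2: fix the policy's response.} The round $\theta$ and the set of pairs touched in $(t_0,\theta]$ together take at most $\ell^{CK}$ values. So there are a deterministic $t\in(t_0,t_1]$ and a deterministic $B$ with $|B|\le K$ such that
\[
E=E_0\cap\{\theta=t,\ \text{the touched set is }B\}\quad\text{satisfies}\quad\PP^\Psi(E)\ge e^{-\tO(K)}.
\]

\emph{Step 3: remove the untouched part.} Let $\psi=\Psi^B$. On $E$, each term of $\Psi-\psi$ is zero or negligible at every decision in $(t_0,t]$. Thus $\sum_{u<t}(\Psi_u-\psi_u)^2$ is negligible on $E$, and Lemma~\ref{lem:transfer}(a) gives $\PP^\psi(E)\ge e^{-\tO(K)}$. By \eqref{eq:norm}, $\|\psi\|^2\le C\Lambda^2(H+1)K=\tO(K)$.

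\emph{Step 4: return to the prior.} Let $(g,\mathbf x)\in E$ and consider $(g-\psi,\mathbf x)$. Its decisions up to round $t_0$ are feasible. If decision $t$ hits the trap, the pair it hits belongs to $B$, and all terms of $\psi_t$ are nonnegative. Then $\psi_t\ge2\Lambda$ and the decision is infeasible. Otherwise decision $t$ is unsupported, and its shifted constraint value is at most $\Lambda+C\Lambda\le\Lambda^2$. In either case, the shifted pair has $t_0<\tau\le t_1$ or belongs to the event defining $q_t$. Lemma~\ref{lem:transfer}(b) gives $\PP(t_0<\tau\le t_1)+q_t\ge e^{-\tO(K)}$, and hence
\[
\PP(t_0<\tau\le t_1)+\sum_{t_0<u\le t_1}q_u^4\ge e^{-\tO(K)}.
\]
Sum this over all multiples $t_0\le T'$ of $(\Lambda+H)\ell$. The windows are disjoint, so by Lemma~\ref{lem:rare} the left sides total at most $1+e^{\tO(N)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safety}(ii)]
By Lemma~\ref{lem:trap} and $\PP_0\le C\PP$, it suffices to find $N$ and a trap with $K+N=\tO(\ell^{\alpha_+})$.

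\emph{Any $d$ and $\nu$.} Take $H=0$. The cost is at most $|\J|=O(V)$, so $N=1$ gives $K+N=O(V)$. Also, the decisions in $(t_0,\theta)$ are supported and number at most $\Lambda\ell$. By Lemma~\ref{lem:cover} they touch $\tO(\ell/N)$ pairs, and decision $\theta$ touches $\tO(1)$ more. So $N=\sqrt\ell$ gives $K+N=\tO(\sqrt\ell)$.

\emph{$d=1$ and $\nu<\infty$.} Take $N=\ell^{2\nu/(4\nu+1)}$, so that $\Delta\ell/N=N$ and $\Lambda\Delta\le1$. Let
\[
H=\lceil\log_2R\rceil,\qquad G_h=2^{H-h}\ZZ,\qquad \J_h=\{j\in\J:\operatorname{dist}(j,G_h)\le\Lambda\}.
\]
Call the open intervals between consecutive points of $G_h$ the \emph{gaps} of stage $h$.

A decision made in stage $h$ before $\theta$ is more than $\Lambda$ away from $G_h$. It is also supported, so some decision in the preceding $\Lambda\Delta\ell$ rounds lies in the same gap. Iterating, this gap contains a decision from the last $\Lambda\Delta\ell$ rounds before stage $h$. All those rounds lie in $(t_0,\theta)$, so their decisions are supported. By Lemma~\ref{lem:cover}, they meet only $\tO(\Delta\ell/N)=\tO(N)$ gaps.

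Since $\phi$ is supported in $[-1,1]$, a decision in stage $h$ touches only pairs $(j,h')$ with $|h'-h|\le1$. Such a $j$ lies within $\Lambda$ of an endpoint or the midpoint of the decision's gap. Each gap thus accounts for $O(\Lambda)$ pairs. Decisions before stage $0$ touch at most $|\J_0|=O(\Lambda)$ pairs, and decision $\theta$ touches $O(\Lambda)$. Summing over the stages gives $K=\tO(N)$.
\end{proof}

\section{Proof of Near-Optimality Guarantee}\label{app:opt}

In this appendix, $Y$ is the variable in \eqref{eq:env} for the round under consideration.

\subsection{Bounding the Optimal Reward}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(i)]
Fix $t$. A $1/\Lambda$-net of $\W$ needs $\ell^{w+o(1)}$ points. When $Y\le\Lambda$, the maximum of $f(\cdot,t)$ over $\W$ exceeds that over the net by at most $1$. A union bound gives $f_t^*(\W)\le(\sqrt w+o(1))\sqrt{2\log\ell}$ in probability.

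Conversely, $\W$ contains $\ell^{w-o(1)}$ points at pairwise distances at least $\Lambda$. By Lemma~\ref{lem:boxes}, a constant fraction of them are feasible with probability tending to one. Their rewards are independent of the constraints and have correlations at most $e^{-\Lambda^2/2}$. Slepian's comparison with equicorrelated Gaussian variables gives the matching lower bound.

By \eqref{eq:env}, $f_t^*(\W)/\sqrt{2\log\ell}$ is bounded in $L^2$, so it converges in $L^1$. Its law does not depend on $t$. Its time average therefore converges in $L^1$ too.
\end{proof}

\subsection{Bounding the Regret of \Alg}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(ii)]
Let $\mathcal A'=\mathcal A\cap\{\tau>T\}$, so that $\PP_0(\mathcal A')\to1$. Put $R_t=f_t^*(\W)-f(x_t,t)$ on $\mathcal A'$, and $R_t=0$ elsewhere. Then $0\le R_t\le2Y$. By Markov's inequality, it suffices to show that $T^{-1}\sum_t\EE R_t\to0$.

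By \eqref{eq:budget}, the rounds owned by cells and the first $2M$ periods make up a fraction $O(\ell^{-\eta})$ of the horizon. They contribute $o(1)$ by \eqref{eq:env}. Fix any other round $t$, in period $k$.

\emph{Locating the optimum.} Choose $z_1,\dots,z_r$ successively, where $z_a$ maximizes $f(\cdot,t)$ over the points of $\W$ at distance at least $1$ from $z_1,\dots,z_{a-1}$. Let $U$ be the set of points of $\W$ within distance $1$ of some $z_a$. These objects depend only on $g_0$, and $U$ meets at most $2^dr$ cells.

Let $E$ be the event that some $z_a$ is feasible, that $(j,k)$ is reached for every cell $j$ meeting $U$, and that $Y\le\Lambda$. Conditioning on $g_0$ in Lemmas~\ref{lem:boxes} and~\ref{lem:perc}, and using \eqref{eq:env}, gives $\PP(E^c)\le Cre^{-\gamma r}$. This is smaller than every power of $1/\log\ell$.

For a function $\psi$, define
\[
\Phi(\psi)=\max\{f(x,t):\ x\in U,\ c_i(x,t)\ge\psi(x,t/\ell)\ \ \forall i\in\Ic\}.
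\]
On $\W\setminus U$ the reward is at most $\min_af(z_a,t)$. Hence $f_t^*(\W)=\Phi(0)$ on $E$.

\emph{The decision played.} On $E\cap\mathcal A'$ we have
\[
f(x_t,t)\ge\Phi(3\epsilon)-3\epsilon .
\]
This is trivial if the set defining $\Phi(3\epsilon)$ is empty. Otherwise take a maximizer, and a point $x'\in\mathcal G$ of the same cell within $1/\ell$ of it. All function values at the two points differ by at most $\Lambda/\ell\le\epsilon$. By \eqref{eq:reach}, $x'$ is covered, so $x'\in S_t$. The choice of $x_t$ then gives $f(x_t,t)\ge f(x',t)-2\epsilon$.

\emph{Removing the margin.} Let $\psi=3\epsilon e^{d/2}\sum_a\kappa(\cdot,(z_a,t/\ell))$. Then $\|\psi\|\le Cr\epsilon$, and $\psi(\cdot,t/\ell)\ge3\epsilon$ on $U$, so $\Phi(3\epsilon)\ge\Phi(\psi)$. Given $g_0$, subtracting $\psi$ from all constraint fields changes their law by at most $Cr\epsilon$ in total variation. Since $|\Phi|\le\sup_\X|f(\cdot,t)|$,
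\[
\EE[\Phi(0)-\Phi(3\epsilon)]\le\EE[\Phi(0)-\Phi(\psi)]\le Cr\epsilon\,\EE Y=\tO(\epsilon).
\]
As $\Phi(0)-\Phi(3\epsilon)\ge0$, we conclude that $\EE R_t\le\tO(\epsilon)+2\sqrt{\EE Y^2\,\PP(E^c)}=o(1)$.
\end{proof}

\subsection{Bounding the Reward of Any Safe Policy}

\begin{proof}[Proof of Theorem~\ref{thm:opt}(iii)]
We may again assume that the policy never stops. Fix $\delta'\in(0,\alpha)$, and define support with $N=\ell^{\alpha-\delta'}$. By Lemma~\ref{lem:rare} and Jensen's inequality,
\[
\frac1T\sum_{t\le T}q_t\le\big(e^{\tO(N)}/T\big)^{1/4},
\]
which is negligible. For $\Lambda\ell<t\le T$, let $I_t=(t-\Lambda\ell,t]$, and let $A_t$ be the event that all decisions in $I_t$ are supported. By \eqref{eq:env}, $\PP(\tau>T,\ A_t^c)$ is at most $\sum_{u\in I_t}q_u$ plus a negligible term. Its average over $t$ is therefore negligible.

Fix $t$, and let $\mathcal Z$ be a regular grid of $\X$ with spacing in $[1/(2\Lambda),1/\Lambda]$. For $z\in\mathcal Z$, let $u_z$ be the first round of $I_t$ with $|x_u-z|\le\Lambda$, or $\infty$ if there is none. Let $E_z$ be the event that $u_z\le t$ and all decisions of $I_t$ up to and including $u_z$ are supported. Applying Lemma~\ref{lem:cover} to the initial run of supported decisions in $I_t$ gives, for every decision sequence,
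\begin{equation}\label{eq:count}
\sum_{z\in\mathcal Z}1_{E_z}=\tO(\ell/N).
\end{equation}

Next we show that $E_z$ is almost independent of $\zeta=f(z,t)$. Write $g_0=\zeta\,\kappa(\cdot,(z,t/\ell))+\tilde g$, with $\tilde g$ independent of $\zeta$. The event $E_z$ is determined by the policy's randomness and the observations before round $\min\{u_z,t\}$. Each of these observations is taken by round $t-\Lambda\ell$, or farther than $\Lambda$ from $z$. So the sum of $\kappa((x_u,u/\ell),(z,t/\ell))^2$ over them is at most a deterministic negligible number $\iota$.

Given $\tilde g$ and the constraint fields, the laws of these stopped observations for two values $\zeta,\zeta'$ have relative entropy at most $(\zeta-\zeta')^2\iota/(2\sigma^2)$. By Pinsker's inequality, $\PP(E_z\mid\zeta)$ is a Lipschitz function of $\zeta$ with negligible constant. Hence, for $a>0$,
\[
\PP(E_z,\ f(z,t)>a)\le\PP(E_z)\,e^{-a^2/2}+\text{negligible}.
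\]

Take $a=\sqrt{2(1-\alpha+2\delta')\log\ell}$. Suppose that $A_t$ holds, $Y\le\Lambda$ and $f(x_t,t)>a+1$. Then a grid point $z$ nearest to $x_t$ satisfies $E_z$ and $f(z,t)>a$. Summing over $z$ and using \eqref{eq:count} gives
\[
\PP(A_t,\ f(x_t,t)>a+1)=\tO(\ell^{-\delta'}).
\]
The first $\Lambda\ell$ rounds are a negligible fraction of the horizon. So the average of $\PP(\tau>T,\ f(x_t,t)>a+1)$ over $t\le T$ is $\tO(\ell^{-\delta'})$. By convexity, Cauchy--Schwarz and \eqref{eq:env},
\[
\EE\big[1_{\{\tau>T\}}(F-a-1)_+\big]=\tO(\ell^{-\delta'/2}).
\]
Thus $\PP_0(\tau>T,\ F\ge a+2)\to0$. Choosing $\delta'$ with $\sqrt{1-\alpha+2\delta'}<\sqrt{1-\alpha}+\delta$ completes the proof.
\end{proof}

\end{document}
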